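# A Sharp Offset Threshold for Product Sketches of Polynomial Kernels on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Many random features for the polynomial kernel $(\gamma x^\top y+\nu)^p$ are products of $p$ random projections. Complex-to-Real (CtR) sketches reduce their variance, but it remains exponential in $p$. We determine when arbitrarily dependent weights can remove this growth. Fix $\gamma$, $\nu$ and a moment order $r>1$, and consider the normalized kernel on unit-norm inputs. We prove that: 1) if $\nu<(r-1)\gamma$ and the dimension is at least a constant times $p$, every product sketch, biased or not, needs $e^{\Omega(p)}$ features to reach a small constant worst-case $L^r$ error; 2) if $\nu\ge(r-1)\gamma$, a product sketch that is unbiased on the sphere needs only polynomially many; 3) for $\nu=\gamma$ and dimension tending to infinity, the best i.i.d. isotropic weights have variance growth $(25/18)^p$, against $(7/4)^p$ for CtR-Rademacher weights. The first result rests on a dimension-free reverse hypercontractive inequality for products of affine forms.

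## 1. Introduction

Random features replace a kernel by an inner product of short random vectors, so that linear methods can be used on large datasets (Rahimi & Recht, 2007). For the polynomial kernel, the standard construction appends $\sqrt\nu$ to the input and multiplies $p$ random projections of the result (Kar & Karnick, 2012).

Wacker, Ohana & Filippone (2022) showed that complex projections improve this construction while keeping the output real. Their CtR sketches lower the worst-case variance growth from $3^p$ to $2^p$. Within their model of weights with i.i.d. entries, complex Rademacher weights are optimal on non-negative data. They leave the search for a better covariance structure to future work.

In this work, we ask how much *any* joint distribution of the weights can achieve on unit-norm data. The answer depends on the offset $\nu$. For the $r$-th moment of the error, exponential growth can be avoided in high dimension exactly when

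$$\nu\ge(r-1)\gamma .$$

For the variance, the boundary is the kernel $(x^\top y+1)^p$, which is the main benchmark of Wacker et al. (2022).

Our main contribution is the lower bound in Section 4. It assumes neither independence nor unbiasedness, and it lets every factor use its own projection. Section 5 shows that the threshold is attained by a sketch with the same product form. Section 6 finds the best i.i.d. isotropic weights. They beat CtR-Rademacher weights by an exponential factor in high dimension when $\nu>0$, but their variance is still exponential.

## 2. Related Work

The sketches of Kar & Karnick (2012), TensorSRHT (Ahle et al., 2020) and their complex versions (Wacker et al., 2022; 2024) have product form. By Parseval's identity, so do TensorSketch (Pham & Pagh, 2013) and its complex variant, for which Sharma et al. (2026) recently obtained the $2^p$ bound.

Earlier lower bounds concern narrower classes of weights or broader classes of inputs. Ahle et al. (2020) treat independent Rademacher weights, and Wacker et al. (2024) treat i.i.d. entries. Meyer & Avron (2023) study trace estimation with independent Kronecker factors. Meyer et al. (2025) allow adaptive Kronecker measurements under a conditioning assumption, but their inputs are general tensors. These results do not decide what dependent weights can do for a fixed kernel.

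Other architectures fall outside our lower bound. The recursive sketches of Ahle et al. (2020) have polynomial dependence on $p$. Pennington et al. (2015) obtain biased approximations on the sphere from Fourier features.

We use several existing ideas. Hermite polynomials of Gaussian projections give unbiased features on the sphere (e.g., Han et al., 2022). Features can be combined by sampling and multiplication (Kar & Karnick, 2012; Daniely et al., 2017). Our lower bound uses a mean-field approximation in the spirit of Chatterjee & Dembo (2016), Eldan (2018) and Augeri (2021), and the weighted Bernstein–Walsh argument (Saff & Totik, 1997). Classical reverse hypercontractive inequalities concern positive functions and exponents below one (Borell, 1982), or holomorphic functions with dimension-dependent constants (Carlen, 1991).

## 3. Preliminaries

Let $\gamma>0$, $\nu\ge0$ and $q:=\gamma/(\gamma+\nu)$. Dividing the kernel by $(\gamma+\nu)^p$ gives

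$$k(x,y)=(1-q+q\,x^\top y)^p,\qquad x,y\in S^{d-1}.$$

The condition $\nu\ge(r-1)\gamma$ becomes $q\le1/r$.

### 3.1. Product Sketches

A *product sketch* with $D$ features is a random family

$$f_\ell(x)=\prod_{i=1}^p\big(c_{i,\ell}+w_{i,\ell}^\top x\big),\qquad \ell=1,\dots,D,$$

with $c_{i,\ell}\in\mathbb C$ and $w_{i,\ell}\in\mathbb C^d$. The weights have an arbitrary joint distribution that does not depend on the inputs. Stacking real and imaginary parts gives a CtR feature map in $\mathbb R^{2D}$, whose kernel estimate is

$$\hat k(x,y)=\operatorname{Re}\sum_{\ell=1}^D f_\ell(x)\overline{f_\ell(y)}.$$

We measure its quality by

$$\operatorname{err}_r:=\sup_{x,y\in S^{d-1}}\big(\mathbb E|\hat k(x,y)-k(x,y)|^r\big)^{1/r}.$$

For a sketch that is unbiased on the sphere, $\operatorname{err}_2^2$ is the worst-case variance. Table 1 summarizes our results for this case.

**Table 1.** Growth in $p$ of the number of features needed for a fixed small variance, as $d\to\infty$. The base $\beta(q)>1$ is given in Section 6.

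| Weights | $q<1/2$ | $q=1/2$ | $q>1/2$ |
|---|---|---|---|
| CtR-Rademacher | $(2-(1-q)^2)^p$ | $(7/4)^p$ | $(2-(1-q)^2)^p$ |
| Best i.i.d. isotropic | $\beta(q)^p$ | $(25/18)^p$ | $\beta(q)^p$ |
| Best dependent | $O(1)$ | $O(p\log^2p)$ | $e^{\Theta(p)}$ |

## 4. A Lower Bound for All Product Sketches

### 4.1. Exponential Growth at Small Offsets

**Theorem 4.1 (Exponential lower bound).** *Let $r>1$ and $1/r<q\le1$. There are $c,C>0$, depending only on $q$ and $r$, such that the following holds for all $p\ge1$ and $d\ge Cp$. Every product sketch with $\operatorname{err}_r\le(q-1/r)^2/432$ has*

$$D\ge c\,e^{cp}.$$

**Proof.** See Section B.

**Corollary 4.2 (Variance).** *Let $q>1/2$. There are $c,C>0$, depending only on $q$, such that for $d\ge Cp$ every product sketch that is unbiased on the sphere satisfies $D(1+\operatorname{err}_2^2)\ge c\,e^{cp}$.*

**Proof.** An average of $m$ independent copies is a product sketch with $mD$ features and worst-case variance $\operatorname{err}_2^2/m$. It meets the hypothesis of Theorem 4.1 for some $m=O_q(1+\operatorname{err}_2^2)$. ∎

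### 4.2. Reverse Hypercontractivity for Products

Let $Z\sim\mathcal N(0,I_n)$ and $\|f\|_s:=(\mathbb E|f(Z)|^s)^{1/s}$. For a polynomial $f$, let $f^{(j)}$ be its Hermite component of degree $j$, and put

$$K_f(t):=\sum_j t^j\|f^{(j)}\|_2^2 .$$

**Theorem 4.3 (Reverse hypercontractivity).** *For every $r>1$ and $\delta>0$ there is $t>1$ such that, for all $n$, $p$ and every product $f$ of $p$ complex affine forms on $\mathbb R^n$,*

$$K_f(t)\le t^{(1/r+\delta)p}\,\|f\|_{2r}^2 .$$

**Proof.** See Section A.

Thus a product with $\|f\|_{2r}=1$ has exponentially little mass above degree $(1/r+2\delta)p$. The kernel needs mass near degree $qp$, and this mismatch gives Theorem 4.1.

The product form is essential. A normalized sum of many degree-$p$ multilinear monomials in disjoint variables has $K_f(t)=t^p$, while its moments approach those of a standard Gaussian.

## 5. Hermite Product Sketches

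We now show that the threshold in Theorem 4.1 is exact. Let $h_a$ be the Hermite polynomial of degree $a$, orthonormal for $\mathcal N(0,1)$. Since $h_a$ has $a$ real roots, $h_a(\sqrt q\,v^\top x)$ is a product of $a$ affine forms.

Let $\mathcal I$ contain the following triples $(j,a,b)$ of non-negative integers: $(p,0,0)$, all $(0,a,b)$ with $a+b=p-1$, and all triples with $j+a+b=p-2$. With $m_a:=\|h_a(\sqrt q\,\cdot)\|_{2r}^2$, define

$$\lambda_{jab}:=q^j(1-q)^{p-j-a-b},\qquad M_{jab}:=\Gamma(r+1)^{j/r}m_am_b,\qquad B_p:=\sum_{\mathcal I}\lambda_{jab}M_{jab}.$$

> **Algorithm 1: Hermite product sketch.** Independently for $\ell=1,\dots,D$:
>
> 1. Draw $(j,a,b)\in\mathcal I$ with probability $\lambda_{jab}M_{jab}/B_p$.
> 2. Draw independent $v_1,v_2\sim\mathcal N(0,I_d)$ and $w_1,\dots,w_j\sim\mathcal{CN}(0,I_d)$.
> 3. Set $\displaystyle f_\ell(x)=\sqrt{\frac{B_p}{DM_{jab}}}\;h_a(\sqrt q\,v_1^\top x)\,h_b(\sqrt q\,v_2^\top x)\prod_{i=1}^jw_i^\top x$.

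**Theorem 5.1 (Attaining the threshold).** *Let $r>1$ and $0<q\le1/r$. For all $p$ and $d$, Algorithm 1 is a product sketch that is unbiased on $S^{d-1}$, and*

$$\operatorname{err}_r\le C_r\,B_p\,D^{-\min(1/2,\,1-1/r)}.$$

*We have $B_p=O_{q,r}(1)$ if $q<1/r$, and $B_p=O_r(p)$ if $q=1/r$. For $r=2$ and $q=1/2$, the variance is $O(p\log^2(p+1)/D)$.*

**Proof.** See Section C.1.

Every positive offset satisfies $q<1/r$ for some $r>1$. By Markov's inequality, a number of features independent of $p$ and $d$ then gives any fixed accuracy and confidence at each pair of unit inputs. For $0<\nu<\gamma$, this holds even though Corollary 4.2 forces exponential variance in high dimension.

## 6. The Best I.I.D. Sketch

An *i.i.d. isotropic sketch* has features $f_\ell=D^{-1/2}\prod_i l_{i,\ell}$. The $l_{i,\ell}$ are independent copies of a form $c+w^\top x$ with

$$\mathbb E|c|^2=1-q,\qquad \mathbb E[\bar c\,w]=0,\qquad \mathbb E[ww^*]=qI_d.$$

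This is the setting of Wacker et al. (2022, Section 3.1), with the kernel parameters absorbed into the weights. Such sketches are unbiased on all of $\mathbb R^d$. Their variance formula gives CtR-Rademacher weights the worst-case variance

$$\big((2-(1-q)^2-q^2/d)^p-1\big)/D$$

on the sphere. We compare this with the base

$$\beta(q):=\begin{cases}1+2q^2,&q\le1/4,\\ 2(2+q)^2/9,&q\ge1/4.\end{cases}$$

**Theorem 6.1 (Optimal i.i.d. weights).** *For $0<q\le1$, every i.i.d. isotropic sketch satisfies*

$$\operatorname{err}_2^2\ge\Big(\big(\tfrac d{d+2}\,\beta(q)\big)^p-1\Big)\Big/D,$$

*and there is one with $\operatorname{err}_2^2\le\beta(q)^p/D$.*

**Proof.** See Section C.2.

The improvement comes from factors whose offset is real and whose projection is purely imaginary. For $q=1/2$, $p=6$ and large $d$, the bound on $D\cdot\operatorname{err}_2^2$ is below $7.2$, against about $27.7$ for CtR-Rademacher weights.

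## 7. Conclusion

On high-dimensional spheres, product sketches reach a small fixed $L^r$ error with polynomially many features exactly when $\nu\ge(r-1)\gamma$. At smaller offsets, no covariance structure removes the exponential cost.

Two quantitative questions remain open. Our lower bound uses compactness, so it does not identify the exponential rate. We also do not know the optimal variance of unbiased product sketches at $\nu=\gamma$.

## A. Proof of Theorem 4.3

Throughout, $Z,Z'\sim\mathcal N(0,I_n)$, $\Xi\sim\mathcal{CN}(0,I_n)$ and $\xi\sim\mathcal{CN}(0,1)$ are independent, and $|\cdot|$ is the Euclidean norm. Constants $C$ are absolute unless they carry subscripts, and may change between occurrences.

### A.1. Standard Tools and a Single Factor

Write $\mathrm{KL}(X\|Y)$ for the relative entropy between the laws of $X$ and $Y$. We use four standard facts.

**(F1) Gibbs principle.** We have $\mathbb Eg(X)\le\mathrm{KL}(X\|Y)+\log\mathbb Ee^{g(Y)}$. Equality holds if the law of $X$ is that of $Y$ reweighted by $e^g$.

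**(F2) Transport inequality** (Talagrand, 1996). Let $Y$ have density proportional to $e^{-Q}$, where $Q$ is a positive definite quadratic form. Any $X$ can be coupled with $Y$ so that $\mathbb EQ(X-Y)\le\mathrm{KL}(X\|Y)$.

**(F3) Hypercontractivity** (Janson, 1997). If $\deg f\le p$ and $s\ge2$, then $\|f\|_s\le(s-1)^{p/2}\|f\|_2$.

**(F4) Hermite derivatives.** Summing over multi-indices $\mu$,

$$\sum_{|\mu|=m}\|\partial^\mu f\|_2^2/\mu!=\sum_j\tbinom jm\|f^{(j)}\|_2^2.$$

Taylor expansion and (F4) give, for $\deg f\le p$, $t\ge1$ and $a\in\mathbb C^n$,

$$K_f(t)=\mathbb E\big|f(Z+\sqrt{t-1}\,\Xi)\big|^2,\qquad\|f(\cdot+a)\|_2\le e^{\sqrt p|a|}\|f\|_2. \tag{1}$$

The inequality holds because $a^\top\nabla$ has operator norm at most $\sqrt p|a|$ on polynomials of degree at most $p$. We also use Jensen's formula: for $\theta$ uniform on $[0,2\pi]$,

$$\mathbb E\log|c+e^{\mathrm i\theta}c'|=\log\max(|c|,|c'|). \tag{2}$$

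**Lemma A.1.** *Let $c\in\mathbb C$, $0\ne w\in\mathbb C^n$ and $s>0$.*

1. $\mathbb E\big(\log|c+w^\top Z|-\log(|c|+|w|)\big)^2\le C$.
2. *If $|w|=1$ and $N=\max(|c|,1)$, then $\mathbb E\log|c+w^\top Z|\ge\log N-C/N$.*
3. *$\mathbb E|c+s\xi|^{-1}\le C/\max(|c|,s)$. The function $\phi_s(c):=\mathbb E\log|c+s\xi|$ is $C/s$-Lipschitz and at least $\log|c|$.*

**Proof.** For part 1, scale so that $|c|+|w|=1$. The upper tail is Gaussian, so it suffices to show $\Pr(|c+w^\top Z|\le\eta)\le C\eta$ for $\eta\le1/4$. If $|w|\ge1/2$, the real or the imaginary part has variance at least $1/8$, and hence bounded density. Otherwise, rotate the phase so that $c\ge1/2$. The real part is then Gaussian with mean $c$, and its density on $[-1/4,1/4]$ is bounded uniformly in its variance.

Part 2 follows from part 1 when $|c|\le1$. For $|c|>1$, use $\log|1+z|\ge-2|z|$ on the event $|w^\top Z|\le|c|/2$. The complement has probability at most $4/|c|^2$. By part 1 and Cauchy–Schwarz, it contributes at least $-C/|c|$ to $\mathbb E\log|1+w^\top Z/c|$.

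For part 3, put $N=\max(|c|,s)$. The planar density of $c+s\xi$ is at most $C/N^2$ on the disc $|z|\le N/2$, which gives the first bound. That bound controls $|\nabla\phi_s|$, and Eq. (2) gives $\phi_s(c)\ge\log|c|$. ∎

**Notation.** Write a product of degree $p\ge1$ as a constant times $\prod_{i=1}^pl_i$, where $l_i(z)=c_i+w_i^\top z$ and $|w_i|=1$. After a rotation, and after adding or deleting unused variables, we may assume $n=2p$. For $a\in\mathbb C^n$, define

$$u:=\log|f|^2,\qquad\tilde u(a):=\mathbb Eu(a+Z),\qquad\alpha(a):=\frac1p\sum_{i=1}^p\frac1{1+|l_i(a)|}.$$

Choose real two-dimensional subspaces $E_i$ containing $\operatorname{Re}w_i$ and $\operatorname{Im}w_i$. Let $M$ be the sum of the orthogonal projections onto them, so that $\operatorname{tr}M=2p$. For $\Lambda\ge1$, let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue above $\Lambda$, and let $P:=I-\Pi$. Then, for real $z$ in the range of $P$,

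$$\operatorname{rank}\Pi\le2p/\Lambda,\qquad\sum_i|w_i^\top z|^2\le z^\top Mz\le\Lambda|z|^2. \tag{3}$$

### A.2. Recentering a Product with Comparable Moments

If the $L^2$ and $L^{2r}$ norms are close, a short complex shift makes the geometric mean close to the $L^2$ norm.

**Lemma A.2.** *Suppose $\|f\|_{2r}=1$ and $\|f\|_2^2\ge e^{-\epsilon p}$, where $0<\epsilon\le1$. Then some $a\in\mathbb C^n$ satisfies*

$$|a|^2+\Big(\log\|f(\cdot+a)\|_2^2-\tilde u(a)\Big)\le C_r\,\epsilon^{1/8}p. \tag{4}$$

Both terms on the left are non-negative, the second by Jensen's inequality.

**Proof.** Put $\sigma=\epsilon^{1/8}$ and $\Lambda=\sigma^{-4}$. Let $X$ have density $|f|^2/\|f\|_2^2$ relative to the law of $Z$, and let $H=\mathrm{KL}(X\|Z)$. Jensen's inequality and (F1) give

$$H\le\frac1{r-1}\log\frac{\|f\|_{2r}^{2r}}{\|f\|_2^{2r}}\le\frac{r\epsilon p}{r-1},\qquad\mathbb Eu(X)=H+\log\|f\|_2^2\ge-\epsilon p.$$

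Split $H$ by the chain rule into the contribution of $\Pi X$ and that of $PX$ given $\Pi X$. Applying (F2) to the first gives $\mathbb E|\Pi X|^2\le2\operatorname{rank}\Pi+4H$. Applying it conditionally to the second gives a coupling

$$X=\Pi X+PZ+R,\qquad R=PR,\qquad\mathbb E|R|^2\le2H,$$

in which $Z$ is independent of $\Pi X$. With $\Xi$ independent of these variables, set

$$a:=\Pi X+\sigma P\Xi+\sigma^{-1}\Pi\Xi.$$

By Eq. (3), $\mathbb E|a|^2\le C_r\sigma^2p$. Moreover, $w_i^\top(a-\Pi X)$ has the law of $s_i\xi$, where $s_i\ge\max(\sigma,|\Pi w_i|/\sigma)$. Lemma A.1(3) yields

$$\log|l_i(X)|\le\phi_{s_i}(l_i(X))\le\phi_{s_i}\big(l_i(\Pi X+Z)\big)+\frac C{s_i}\big(|w_i^\top R|+|w_i^\top\Pi Z|\big).$$

Sum over $i$, take expectations, and use Cauchy–Schwarz with Eq. (3):

$$\mathbb Eu(X)\le\mathbb E\tilde u(a)+C\Big(\sigma^{-1}\sqrt{2p\Lambda H}+\sigma p\Big)\le\mathbb E\tilde u(a)+C_r\sigma p.$$

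Hence $\mathbb E\tilde u(a)\ge-C_r\sigma p$. Since $\|f\|_2\le1$, Eq. (1) gives $\mathbb E\log\|f(\cdot+a)\|_2^2\le2\sqrt p\,\mathbb E|a|\le C_r\sigma p$. So Eq. (4) holds in expectation, and therefore for some outcome. ∎

### A.3. A Point Where Almost All Factors Are Large

We now consider a sequence of products and suppress its index. The degree $p$ may vary, and $o(p)$ denotes a quantity whose ratio to $p$ tends to zero along the sequence.

**Lemma A.3.** *Suppose $\log\|f\|_2^2-\mathbb Eu(Z)=o(p)$. For every $\tau>0$, all but finitely many members of the sequence admit $b\in\mathbb C^n$ with $|b|^2\le8p$ and $\alpha(b)\le\tau$.*

**Proof.** Fix $\Lambda\ge1$.

*Step 1: the smoothed gradient is small.* Let $\bar u(z):=\mathbb Eu((z+Z')/\sqrt2)$, and define $\bar u_i$ in the same way from $u_i:=\log|l_i|^2$. For a real unit vector $e$,

$$\partial_e^2\bar u_i(z)=\mathbb E\Big[u_i\big((z+Z')/\sqrt2\big)\big((e^\top Z')^2-1\big)\Big].$$

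The second factor has mean zero, so Lemma A.1(1) bounds this expression by $C$ in absolute value. The same argument shows that derivatives of each positive order are bounded. Since $\bar u_i$ depends only on the projection onto $E_i$, we obtain $\nabla^2\bar u\succeq-CM$.

For real $h$ in the range of $P$, (F1) and Eq. (3) now give

$$\log\mathbb Ee^{u((z+Z')/\sqrt2)}\ge\bar u(z+h)-\tfrac12|h|^2\ge\bar u(z)+h^\top\nabla\bar u(z)-C\Lambda|h|^2.$$

Optimize over $h$, average over $z=Z$, and apply Jensen's inequality on the left. This yields

$$\mathbb E|P\nabla\bar u(Z)|^2\le C\Lambda\big(\log\|f\|_2^2-\mathbb Eu(Z)\big)=o(p).$$

*Step 2: all iterated Laplacians have small mean.* Fix $m\ge1$ and let $T:=P^{\otimes2m}\,\mathbb E\nabla^{2m}\bar u(Z)$. Bessel's inequality for the Hermite expansion of $P\nabla\bar u$ gives

$$\|T\|_F^2\le(2m-1)!\;\mathbb E|P\nabla\bar u(Z)|^2=o(p).$$

View $T$ as an $n^m\times n^m$ matrix. The tensor $\mathbb E\nabla^{2m}\bar u_i(Z)$ lies in $E_i^{\otimes2m}$, so it contributes rank at most $2^m$. Thus $\operatorname{rank}T\le2^mp$. Writing $\Delta_P$ for the Laplacian along the range of $P$, we get

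$$\big|\mathbb E\Delta_P^m\bar u(Z)\big|=|\operatorname{tr}T|\le\sqrt{2^mp}\,\|T\|_F=o(p).$$

*Step 3: analytic continuation.* For $s\ge0$, define

$$\psi(s):=\frac1p\Big(\mathbb Eu(Z+\sqrt s\,PZ')-\mathbb Eu(Z)\Big).$$

The first expectation equals $\mathbb E\bar u(Z+\sqrt{2s}\,PZ')$. By the heat equation and Step 2, $\psi^{(m)}(0)=p^{-1}\mathbb E\Delta_P^m\bar u(Z)\to0$ for every $m\ge1$. Also $\psi(0)=0$.

In suitable orthonormal coordinates $y$ on $E_i$, factor $i$ contributes to $p\psi(s)$ the integral of $u_i-\mathbb Eu_i(Z)$ against

$$\prod_{j=1}^2\big(2\pi(1+s\beta_j)\big)^{-1/2}\exp\Big(-\frac{y_j^2}{2(1+s\beta_j)}\Big),\qquad\text{for some }\beta_1,\beta_2\in[0,1].$$

This expression is holomorphic on $\operatorname{Re}s>-1$. On each compact subset, its modulus is at most $L$ times the $\mathcal N(0,LI_2)$ density, where $L$ depends only on the subset. By Lemma A.1(1), the integral of $|u_i-\mathbb Eu_i(Z)|$ against that density is bounded in terms of $L$ alone.

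The functions $\psi$ therefore extend to a locally uniformly bounded holomorphic family on this half-plane. Every limit of a subsequence has zero Taylor series at the origin. Montel's theorem gives $\psi(s)\to0$ for every $s\ge0$.

*Step 4: choosing the point.* By Lemma A.1(1),

$$\psi(s)\ge\frac2p\sum_i\log\frac{|c_i|+\sqrt{1+s|Pw_i|^2}}{|c_i|+1}-C,$$

where $C$ does not depend on $s$ and all summands are non-negative. Call $i$ *exceptional* if $|c_i|\le\sqrt\Lambda$ and $|\Pi w_i|\le1/2$. Its summand is then at least $\frac12\log(s/(16\Lambda))$. For every $s>16\Lambda$, the fraction of exceptional indices thus has upper limit at most $C/\log(s/(16\Lambda))$. So this fraction tends to zero.

Take $b=\sqrt\Lambda\,\Pi\Xi$. Then $\mathbb E|b|^2\le2p$, and $l_i(b)$ has the law of $c_i+\sqrt\Lambda|\Pi w_i|\xi$. Applying Lemma A.1(3) to the non-exceptional indices gives $\mathbb E\alpha(b)\le C/\sqrt\Lambda+o(1)$. By Markov's inequality, some outcome has both $|b|^2\le8p$ and $\alpha(b)\le2\mathbb E\alpha(b)$. It remains to choose $\Lambda$ large in terms of $\tau$. ∎

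### A.4. Reduction to Complex Lines

Fix $1<t\le2r-1$. The vector $W:=Z+\sqrt{t-1}\,\Xi$ has density proportional to $e^{-Q}$, where

$$Q(x+\mathrm iy):=\frac{|x|^2}{t+1}+\frac{|y|^2}{t-1}.$$

**Lemma A.4.** *If $\|f\|_{2r}=1$, then $\tilde u(a)-Q(a)\le p\log\big(1+\frac{t-1}r\big)$ for all $a\in\mathbb C^n$.*

**Proof.** For real $x$, (F1) with $g=ru$ gives $\tilde u(x)\le|x|^2/(2r)$.

Write $a=x_0+\lambda v$, with $v$ a real unit vector, $x_0\perp v$ real and $\lambda\in\mathbb C$. Substitute $\lambda=\sqrt{rp}\,(\omega+\omega^{-1})$, where $\omega=e^{\eta+\mathrm i\theta}$ and $\eta\ge0$. For fixed $z$, the function $\omega^{-p}f(z+x_0+\lambda v)$ is a polynomial in $1/\omega$. Its log-modulus is thus at most the Poisson integral of its log-modulus on $|\omega|=1$. On that circle, $\lambda$ is real and $\lambda^2/(2r)=p(1+\operatorname{Re}\omega^{-2})$. Averaging over $z=Z$ gives

$$\tilde u(a)\le\frac{|x_0|^2}{2r}+p\big(2\eta+1+e^{-2\eta}\cos2\theta\big).$$

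Since $t+1\le2r$, we also have

$$Q(a)\ge\frac{|x_0|^2}{2r}+2p\cosh^2\!\eta\,\cos^2\!\theta+\frac{4rp}{t-1}\sinh^2\!\eta\,\sin^2\!\theta.$$

With $y=e^{2\eta}$, subtraction yields

$$\frac{\tilde u(a)-Q(a)}p\le(2\eta-\sinh2\eta)\cos^2\!\theta+\Big(\log y+1-\frac1y-\frac{r(y-1)^2}{(t-1)y}\Big)\sin^2\!\theta.$$

The first bracket is non-positive. The second has derivative $\frac{1+y}{y^2}\big(1-\frac{r(y-1)}{t-1}\big)$. It is therefore largest at $y=1+(t-1)/r$, where it equals $\log y$. ∎

One point with small $\alpha$ suffices to turn this pointwise bound into a bound on $K_f$.

**Lemma A.5.** *If $\|f\|_{2r}=1$ and $|b|^2\le16p$, then*

$$\frac1p\log K_f(t)\le\log\Big(1+\frac{t-1}r\Big)+C_t\sqrt{\alpha(b)}.$$

**Proof.** Let $X$ have the law of $W$ reweighted by $|f|^2$. By Jensen's inequality, Eq. (1) and (F3),

$$H:=\mathrm{KL}(X\|W)\le\log\frac{\mathbb E|f(W)|^4}{K_f(t)^2}\le p\log9.$$

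Use (F2) to write $X=W+A$ with $\mathbb EQ(A)\le H$. Then (F1) gives

$$\log K_f(t)=\mathbb Eu(X)-H\le\mathbb E\big[u(W+A)-Q(A)\big]. \tag{5}$$

Let $\rho=\sqrt{\alpha(b)}\le1$ and $A'=A+\rho e^{\mathrm i\theta}(b-A)$, with $\theta$ uniform and independent. The cross term in $Q(A')$ has mean zero, so

$$\mathbb EQ(A')\le\mathbb EQ(A)+C_t\rho^2p. \tag{6}$$

Put $N_i=\max\big(1,|l_i(A)|,\rho|l_i(b)-l_i(A)|\big)$. The triangle inequality gives

$$N_i\ge\frac\rho3\big(1+|l_i(b)|\big),\qquad\log|l_i(W+A)|\le\log N_i+\frac{|w_i^\top W|}{N_i}.$$

Now condition on $A$ and average over $\theta$ and a fresh $Z'$. By Eq. (2) and Lemma A.1(2),

$$\mathbb E\log|l_i(A'+Z')|=\mathbb E\log\max\big(|l_i(A)+w_i^\top Z'|,\ \rho|l_i(b)-l_i(A)|\big)\ge\log N_i-\frac C{N_i}.$$

Since $\mathbb E|w_i^\top W|\le\sqrt t$, summing over $i$ gives

$$\mathbb Eu(W+A)\le\mathbb E\tilde u(A')+C_t\,p\,\alpha(b)/\rho. \tag{7}$$

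Eqs. (5)–(7) imply $\log K_f(t)\le\mathbb E[\tilde u(A')-Q(A')]+C_t\rho p$. Lemma A.4 completes the proof. ∎

### A.5. Completing the Proof

Suppose Theorem 4.3 fails for some $r$ and $\delta$. For each $m\ge1$, put $t_m=1+1/m$ and choose a product with

$$\|f\|_{2r}=1,\qquad K_f(t_m)>t_m^{(1/r+\delta)p}.$$

It is not constant. We may take $p$ to be its degree, since lowering $p$ preserves the violation.

From $1<K_f(t_m)\le t_m^p\|f\|_2^2$ we get $\|f\|_2^2\ge e^{-p/m}$. Lemma A.2 gives shifts with $|a|^2=o(p)$ such that the products $f(\cdot+a)$ satisfy the hypothesis of Lemma A.3. For each $\tau>0$ and all large $m$, there is thus a point with $|a+b|^2\le16p$ at which $f$ has $\alpha(a+b)\le\tau$. Lemma A.5 now gives, for every $t\in(1,2r-1]$,

$$\limsup_{m\to\infty}\frac1p\log K_f(t)\le\log\Big(1+\frac{t-1}r\Big).$$

On the other hand, $s\mapsto\log K_f(e^s)$ is convex and is non-positive at $s=0$. Hence $\log K_f(t)/\log t$ is non-decreasing for $t>1$, and it exceeds $(1/r+\delta)p$ for all $t\ge t_m$. Therefore

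$$(1/r+\delta)\log t\le\log\big(1+(t-1)/r\big)\qquad\text{for all }t\in(1,2r-1].$$

Comparing derivatives at $t=1$ gives a contradiction. ∎

## B. Proof of Theorem 4.1

Let $\delta=(q-1/r)/3$, $\eta=\delta/2$ and $\varepsilon=\eta^2/12$, so the hypothesis reads $\operatorname{err}_r\le\varepsilon$. Put $J=(q-\delta)p$ and take $t$ from Theorem 4.3. We assume throughout that $d/p$ is large in terms of $q$ and $r$.

Let $X$ be uniform on $S^{d-1}$ and independent of the sketch. Write $\|\cdot\|_{s,S}$ for the $L^s$ norm on the sphere and $f^{[j]}$ for the spherical harmonic component of degree $j$. Define

$$a_j:=\mathbb E\sum_\ell\|f_\ell^{[j]}\|_{2,S}^2,\qquad T:=\sum_{j>J}a_j.$$

### B.1. Products Have Little High-Degree Mass

Fix one feature $f$. After a rotation, $f(X)=g(Y)$, where $Y=\sqrt d\,(X_1,\dots,X_{2p})$ and $g$ is a product of $p$ affine forms. The density of $Y$ relative to $\mathcal N(0,I_{2p})$ is

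$$\varrho(z)=\Big(\prod_{j=1}^p\big(1-\tfrac{2j}d\big)\Big)\Big(1-\frac{|z|^2}d\Big)_+^{d/2-p-1}e^{|z|^2/2}.$$

The bound $\log(1-v)\le-v-v^2/2$ gives $\varrho\le e^{Cp^2/d}$ everywhere. The bound $\log(1-v)\ge-v-v^2$ for $0\le v\le1/2$ gives $\varrho\ge e^{-C_Lp^2/d}$ on $|z|^2\le Lp\le d/2$.

By Cauchy–Schwarz, (F3) and $\mathbb Ee^{|Z|^2/4}=2^p$,

$$\mathbb E\big[|g(Z)|^{2r}\mathbf 1_{|Z|^2>Lp}\big]\le(4r)^{rp}\big(2^pe^{-Lp/4}\big)^{1/2}\|g\|_{2r}^{2r}\le\tfrac12\|g\|_{2r}^{2r}$$

for a suitable $L=L(r)$. Hence $\|g\|_{2r}^2\le2e^{C_rp^2/d}\|f\|_{2r,S}^2$.

The Hermite truncation $\sum_{j\le J}g^{(j)}(Y)$ is a polynomial of degree at most $J$ in $X$. Using it as an approximation to $f$ and applying Theorem 4.3, we obtain

$$\sum_{j>J}\|f^{[j]}\|_{2,S}^2\le e^{Cp^2/d}\,t^{-J}K_g(t)\le2e^{C_rp^2/d}\,t^{-\delta p}\|f\|_{2r,S}^2\le2t^{-\eta p}\|f\|_{2r,S}^2.$$

Now sum over the features. Hölder's inequality and $\sum_\ell|f_\ell(x)|^{2r}\le\hat k(x,x)^r$ give

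$$T\le2t^{-\eta p}D^{1-1/r}\big(\mathbb E\hat k(X,X)^r\big)^{1/r}\le4t^{-\eta p}D^{1-1/r}. \tag{8}$$

### B.2. The Kernel Requires High-Degree Mass

Average $\mathbb E\hat k(x,y)$ over uniformly random unit pairs with $x^\top y=s$. By the Funk–Hecke formula, the result is $\bar k(s)=\sum_ja_jG_j(s)$. Here $G_j$ is the Gegenbauer polynomial for $S^{d-1}$ with $G_j(1)=1$. The error assumption gives $|\bar k(s)-(1-q+qs)^p|\le\varepsilon$.

On $[-1,1]$ we have the standard bounds $|G_j|\le1$ and $|G_j'|\le j(j+d-2)/(d-1)$. For $j\le J$, the latter is at most $(q-\eta)p$ once $p/(d-1)\le\eta$. Take $s=1-\eta/p$. Since $\sum_ja_j\le1+\varepsilon$,

$$q\eta-\frac{\eta^2}2-2\varepsilon\le\bar k(1)-\bar k(s)\le(1+\varepsilon)(q-\eta)\eta+2T.$$

Thus $2T\ge\eta^2/2-3\varepsilon=\eta^2/4$. Together with Eq. (8), this gives $D^{1-1/r}\ge\eta^2t^{\eta p}/32$. ∎

## C. The Constructions

### C.1. Hermite Sketches: Proof of Theorem 5.1

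**Unbiasedness.** Let $x,y$ be unit vectors, $s=x^\top y$ and $\bar q=1-q$. We use $\mathbb E[h_a(v_1^\top x)h_b(v_1^\top y)]=s^a\mathbf 1_{a=b}$ and the Hermite multiplication formula

$$h_a(\sqrt q\,z)=\sum_{2m\le a}(-1)^m\sqrt{\tbinom a{2m}\tbinom{2m}m4^{-m}}\;q^{a/2-m}\,\bar q^{\,m}\,h_{a-2m}(z).$$

They give

$$\kappa_a:=\mathbb E\big[h_a(\sqrt q\,v_1^\top x)h_a(\sqrt q\,v_1^\top y)\big]=\sum_{2m\le a}\tbinom a{2m}\tbinom{2m}m4^{-m}\bar q^{\,2m}(qs)^{a-2m}.$$

For a formal variable $\zeta$, put $U=1-qs\zeta$ and $V=\bar q\zeta$. Summing first over $a$ yields

$$\sum_a\kappa_a\zeta^a=\sum_m\tbinom{2m}m4^{-m}V^{2m}U^{-2m-1}=(U^2-V^2)^{-1/2}.$$

Take the coefficient of $\zeta^p$ in the identity

$$\frac1{U-V}=\frac1U+\frac V{U^2-V^2}+\frac{V^2}{U(U^2-V^2)}.$$

The result is $k(x,y)=\sum_{\mathcal I}\lambda_{jab}\,s^j\kappa_a\kappa_b$, which equals $\mathbb E\hat k(x,y)$.

**Error bound.** Since $\mathbb E|\xi|^{2r}=\Gamma(r+1)$, the variable $D|f_\ell(x)|^2$ has $L^r$ norm $B_p$ for every unit $x$. By Cauchy–Schwarz, $Df_\ell(x)\overline{f_\ell(y)}$ has $L^r$ norm at most $B_p$. The Marcinkiewicz–Zygmund inequality bounds the $L^r$ norm of an average of $D$ centered i.i.d. variables by $C_rD^{-\min(1/2,1-1/r)}$ times that of one variable. This gives the stated error.

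**Size of $B_p$.** Let $S_n=\sum_{a+b=n}m_am_b$ and $\vartheta=q\,\Gamma(r+1)^{1/r}$. We have $\vartheta<1$, because $\Gamma(r+1)<r^r$ for $r>1$. Hence

$$B_p=\vartheta^p+\bar qS_{p-1}+\bar q^{\,2}\sum_{j=0}^{p-2}\vartheta^jS_{p-2-j}\le C_r\max_{n<p}S_n.$$

The classical estimates for Hermite functions (Askey & Wainger, 1965; Muckenhoupt, 1970) give

$$h_a(z)^2\le Ce^{z^2/2}\big(1+|4a+2-z^2|\big)^{-1/2}$$

for all $a\ge0$ and real $z$. Therefore

$$m_a^r\le C_r\int_{\mathbb R}\big(1+|4a+2-qz^2|\big)^{-r/2}e^{-(1-rq)z^2/2}\,dz.$$

- If $q<1/r$, splitting the integral at $qz^2=2a+1$ gives $m_a\le C_{q,r}(a+1)^{-1/2}$. So $S_n=O_{q,r}(1)$.
- If $q=1/r$, the inequality $|4a+2-qz^2|\ge(\sqrt{4a+2}-\sqrt q|z|)^2$ bounds the integral by $C_r$. So $S_n=O_r(n+1)$.
- If $r=2$ and $q=1/2$, the integral is $O(\log(a+2)/\sqrt{a+1})$. So $S_n=O(\sqrt{n+1}\log(n+2))$, and $B_p^2=O(p\log^2(p+1))$. ∎

### C.2. I.I.D. Sketches: Proof of Theorem 6.1

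Let $s=\min(q,1/4)$, so that $\beta(q)=(1+2sq)^2/(1+2s^2)$.

**Lower bound.** For a fixed form $l(x)=c+w^\top x$, put $A=|c|^2$, $B=|w|^2/d$ and $N=|w^\top w|/d\le B$. For $X$ uniform on the sphere,

$$\mathbb E_X|l(X)|^4=A^2+4AB+\tfrac2d\operatorname{Re}(\bar c^{\,2}w^\top w)+\tfrac d{d+2}(2B^2+N^2)\ge\tfrac d{d+2}F,$$

where $F=(A-N)^2+4AB+2B^2$. We claim that

$$F\ge(A+B+2sB)^2/(1+2s^2). \tag{9}$$

If $A\ge B$, then $F\ge(A+B)^2+2B^2$, and Cauchy–Schwarz gives Eq. (9). If $A\le B$, then $F\ge4AB+2B^2$. The difference between this expression and the right side of Eq. (9) is concave in $A$. It is non-negative at $A=B$ by the first case, and at $A=0$ because $s\le1/4$. This proves the claim.

Isotropy gives $\mathbb EA=1-q$ and $\mathbb EB=q$. By Eq. (9) and Jensen's inequality, some unit $x$ has $\mathbb E|l(x)|^4\ge\frac d{d+2}\beta(q)$. The variance at $(x,x)$ is $((\mathbb E|l(x)|^4)^p-1)/D$, which proves the lower bound.

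**Upper bound.** With $v\sim\mathcal N(0,I_d)$ and $w\sim\mathcal{CN}(0,I_d)$, consider

$$l_1(x)=\sqrt{1-s}+\mathrm i\sqrt s\,v^\top x,\qquad l_2(x)=w^\top x.$$

At every unit $x$, their fourth absolute moments are $M_1^2=1+2s^2$ and $M_2^2=2$. Put $\lambda_1=(1-q)/(1-s)$ and $\lambda_2=(q-s)/(1-s)$. A direct calculation gives $\lambda_1M_1+\lambda_2M_2=\sqrt{\beta(q)}$.

Choose $j\in\{1,2\}$ with probability $\lambda_jM_j/\sqrt{\beta(q)}$, and set $l=\beta(q)^{1/4}M_j^{-1/2}\,l_j$. This form is isotropic, and $\mathbb E|l(x)|^4=\beta(q)$ on the sphere. By Cauchy–Schwarz and independence, the resulting sketch has variance at most $\beta(q)^p/D$ at every pair of unit inputs. ∎
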